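# Repetition Can Replace Memory: Text-Types that Give Iterative Learners Full Learning Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative learners are weaker than learners with access to all past data, even when every datum is repeated infinitely often. We show that the gap can be closed by prescribing only how often each datum appears, with the order left to an adversary. One text-type works for all learnable classes. It can be produced by an algorithm from an arbitrary text, so it does not help learners with full memory. Among text-types that can be produced online, we determine exactly which decidable sets of multiplicities allow the gap to be closed, both with and without control over the order. In contrast, no online marking of one-one texts with finitely many marks closes the gap.

## 1 Introduction

Inductive inference studies machines that identify a formal language from a *text*, a listing of its members in unknown order. The machine issues a grammar after each datum and succeeds if it eventually keeps to one correct grammar. This is Gold's explanatory learning [Gol67], denoted **TxtGEx**.

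Gold's learner may consult all of its past input. An *iterative* learner [Wie76] may consult only its last conjecture and the current datum. It can hide data in the syntax of its conjecture, but in order to converge it must eventually stop recording. Consider, for example, the class consisting of $\{1,2,3,\ldots\}$ and all finite sets containing 0. An iterative learner that has settled on the infinite set discards what it reads, and if 0 arrives later it cannot reconstruct the finite set.

This loss can be repaired by *fat* text, in which every datum recurs infinitely often. For noncomputable learners, fat text makes memory of past data unnecessary [OSW86]. Jain, Kötzing, Ma and Stephan [JKMS16] examined three text-types for computable iterative learners and found that

- fat texts add power, but do not give all of **TxtGEx**;
- *one-one* texts, in which no datum is repeated, add no power; and
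- marking each datum that is the largest so far adds some power.

These findings suggest two questions. (a) Is there a text-type, the same for all classes, on which iterative learning is as strong as explanatory learning? (b) If so, which features of the presentation are responsible?

Some restriction on text-types is needed, since a text could spell out a grammar for its language. We consider *presentable* text-types, those which a *presenter* can produce online from an arbitrary text for the same language. The presenter knows neither the target nor the class. All three text-types above are presentable. We call a text-type *universal* if every class in **TxtGEx** can be learnt iteratively from it.

We answer (a) positively. There is a text-type $F$ with a recursive presenter such that
$$\mathbf{Txt}^F\mathbf{ItEx}=\mathbf{Txt}^F\mathbf{GEx}=\mathbf{TxtGEx}.$$
Like fat and one-one text, $F$ is *order-free*: membership depends only on the number of occurrences of each datum. For classes of infinite languages, these numbers can even be made to depend on the language alone.

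Regarding (b), let $S\subseteq\{1,2,\ldots\}\cup\{\infty\}$ be a nonempty decidable set of permitted multiplicities. Figure 1 shows exactly when a presentable universal text-type with multiplicities in $S$ exists. The positive entries use recursive presenters. The negative entries hold for all presenters, recursive or not.

| Set $S$ of multiplicities | Order may be prescribed | Order-free, classes of infinite languages | Order-free, all classes |
|---|---|---|---|
| one member, e.g. $\{1\}$ or $\{\infty\}$ | no | no | no |
| several members, $\infty\notin S$, e.g. $\{1,2\}$ | yes | no | no |
| several but finitely many, $\infty\in S$, e.g. $\{1,\infty\}$ | yes | yes | no |
| infinitely many, $\infty\in S$ | yes | yes | yes |

**Fig. 1.** Existence of presentable universal text-types (Corollary 13).

Thus a mixture of fat and one-one text is universal for infinite languages, although neither ingredient is. If the order may be prescribed, one optional repetition of each datum suffices for all classes. Marks cannot take the place of that repetition: no presentable type of one-one texts with finitely many marks is universal (Theorem 15).

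The positive results are coding constructions, and we do not propose them as models of natural data. A presenter can simulate all full-information learners. Its difficulty is that it must serve infinitely many iterative learners at once. Each of these has to become deaf to every symbol that keeps occurring, while the signals meant for others may never cease.

The closest earlier results are those of [OSW86] and [JKMS16] described above. For indexed families, Lange and Grieser [LG02] identified iterative learning from fat text with conservative learning. A counter strengthens iterative learners without giving them full power [CM08]; see also [Köt14]. Beros and de la Higuera [BH15] study teachers that preprocess a text for a learner. Kleinberg, Mehrotra, Saberi and Velegkas [KMSV26] use finitely repeating texts for memoryless language generation. Charikar, Kleinberg and Pabbaraju [CKP26] show that one bit per datum makes every countable class of infinite languages identifiable. Their bits depend on the target and their learners have full memory, whereas our presenters see only the data.

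Sections 2 and 3 fix notation and criteria. Sections 4 and 5 construct universal text-types, Section 6 gives the matching lower bounds, and Section 7 treats marks.

## 2 Mathematical Preliminaries

Our recursion-theoretic notation is that of [Rog67]. We write $\varphi_e$ for the $e$-th partial recursive function, $W_e$ for its domain and $W_{e,s}$ for the finite part of $W_e$ enumerated in $s$ steps. Further, $D_d$ is the finite set with canonical index $d$, and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection. A *language* is a recursively enumerable (r.e.) subset of $\mathbb N$.

A *text* is an infinite sequence $T$ over $\mathbb N\cup\{\#\}$. The symbol $\#$ is a pause and the numbers are *data*. We write $T[n]$ for the prefix of length $n$, SEQ for the set of finite sequences, and $\sigma\tau$ for concatenation. The *content* of a sequence is the set of its data, and $T$ is a text *for* its content. A sequence is *in* $L$ if its content is a subset of $L$.

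The *multiplicity* of a datum in a sequence is its number of occurrences, possibly $\infty$. Two texts are *rearrangements* of each other if every datum has the same multiplicity in both. A sequence *dominates* another if every datum has at least the same multiplicity in the former as in the latter.

A pair $(A,B)$ of disjoint r.e. sets is *inseparable* if no recursive superset of $A$ is disjoint from $B$. In that case $A$ is infinite, and every recursive set containing almost all of $A$ contains infinitely many members of $B$. Every infinite recursive set $R$ has an inseparable pair of subsets, and for any such pair $A\cup B\ne R$. Every infinite r.e. set has an infinite recursive subset.

## 3 Learning Criteria and Text-Types

A *full-information learner* is a partial recursive function $M:\mathrm{SEQ}\to\mathbb N$. It learns $L$ from $T$ if $M(T[n])$ is defined for all $n$ and converges to some $p$ with $W_p=L$.

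An *iterative learner* consists of an initial conjecture and a partial recursive update function $N$. Its conjectures are given by $N^*(\sigma x)=N(N^*(\sigma),x)$, and success is defined through $N^*$. We also call its conjecture its *state*. A state $s$ *ignores* a symbol $x$ if $N(s,x)$ is defined and equals $s$.

When constructing iterative learners, we describe a finite memory from which the conjecture is computed. By one-one padding, this defines an iterative learner that converges whenever the memory does.

A *text-type* is a set $F$ of texts. The criteria $\mathbf{Txt}^F\mathbf{GEx}$ and $\mathbf{Txt}^F\mathbf{ItEx}$ consist of the classes for which one full-information learner, respectively one iterative learner, learns each member from each of its texts in $F$. The superscript is dropped if $F$ contains all texts.

**Definition 1.** A *presenter* is a function $\Theta:\mathrm{SEQ}\to\mathrm{SEQ}$ such that $\sigma\subseteq\tau$ implies $\Theta(\sigma)\subseteq\Theta(\tau)$ and, for every text $T$, the union $\Theta(T)=\bigcup_n\Theta(T[n])$ is a text with the same content as $T$. A text-type $F$ is

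- *presentable* if it contains all texts $\Theta(T)$ for some presenter $\Theta$, and *effectively presentable* if $\Theta$ can be taken recursive;
- *order-free* if it is closed under rearrangement;
- an *$S$-type* if every datum occurring in a text of $F$ has its multiplicity in $S$;
- *universal* if $\mathbf{TxtGEx}\subseteq\mathbf{Txt}^F\mathbf{ItEx}$, and *universal for infinite languages* if this inclusion holds for classes of infinite languages.

Considering the text $\sigma\#^\infty$ shows that $\Theta(\sigma)$ contains only data from $\sigma$. We describe presenters in stages, where stage $t$ reads $T(t)$ and appends finitely many symbols to the output.

Effectively presentable text-types give full-information learners no advantage.

**Proposition 2.** *If $F$ is effectively presentable, then $\mathbf{Txt}^F\mathbf{ItEx}\subseteq\mathbf{Txt}^F\mathbf{GEx}=\mathbf{TxtGEx}$. If $F$ is also universal, the three criteria coincide.*

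*Proof.* An iterative learner $N$ yields the full-information learner $N^*$. If $M$ learns a class from $F$, then $\sigma\mapsto M(\Theta(\sigma))$ learns it from all texts. □

**Lemma 3.** *There is a uniformly recursive sequence $M_0,M_1,\ldots$ of total learners such that every class in $\mathbf{TxtGEx}$ is learnt by some $M_e$, and every $M_e$ converges on every text with finite content.*

*Proof.* Without the last condition this is standard [OSW86, JORS99]. Modify each learner $M$ of such a sequence as follows. If $M$ makes more than $|\mathrm{content}(\sigma)|$ mind changes on $\sigma$, output a grammar for $\mathrm{content}(\sigma)$ that depends only on this set. Otherwise output $M(\sigma)$.

On a text for a finite set $D$, either $M$ makes at most $|D|$ mind changes and the new learner eventually agrees with it, or the new learner converges to a grammar for $D$. On a text for an infinite language learnt by $M$, the two eventually agree. □

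For the negative results we adapt the locking sequences of Blum and Blum [BB75]. Given a presenter $\Theta$ and a sequence $\sigma$ in $L$, let $\mathrm{Out}(\sigma,L)$ be the set of symbols that occur in $\Theta(\tau)$ after the prefix $\Theta(\sigma)$, for some $\tau\supseteq\sigma$ in $L$. This set contains $L\setminus\mathrm{content}(\sigma)$. It can only shrink when $\sigma$ is extended or $L$ is reduced.

**Lemma 4.** *Suppose an iterative learner $N$ learns $L$ from $\Theta(T)$ for every text $T$ for $L$. Then every sequence in $L$ has an extension $\sigma$ in $L$ such that $N^*(\Theta(\sigma))$ is a grammar for $L$ and ignores all of $\mathrm{Out}(\sigma,L)$.*

*Proof.* Some extension $\sigma$ in $L$ admits no further extension in $L$ that causes a mind change after $\Theta(\sigma)$. Otherwise we could alternately force a mind change and append the next symbol of a text for $L$, and $N$ would diverge. This $\sigma$ is as required. □

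We call such a $\sigma$ *locking*. Its extensions in $L$ are locking too, with the same state.

## 4 Universal Order-Free Texts

When the order is arbitrary, presenter and learner cannot refer to data by their positions. They use the following finite sets instead.

Let $r=\langle i,c\rangle$. If $W_i$ has at least $2^r$ members, *block* $r$ is the set $Y_r$ of the first $2^r$ members enumerated. Its *colour* is $c$, and $s_r$ is the least $s\ge r$ with $|W_{i,s}|\ge2^r$. Otherwise put $Y_r=\emptyset$ and $s_r=\infty$. The condition $s_r\le s$ is decidable, and when it holds $Y_r$ can be computed.

The *core* of block $r$ is $Y_r\setminus\bigcup_{q<r}Y_q$. It is nonempty because $\sum_{q<r}2^q<2^r$. Every infinite r.e. set contains a block of each colour.

Our main theorem shows that multiplicities alone can replace memory.

**Theorem 5.** *Let $S$ be infinite and decidable, with $\infty\in S$. Then there is an effectively presentable, order-free, universal $S$-type.*

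*Proof.* Let $a_0<a_1<\cdots$ be the finite members of $S$. Say that $a_{\langle p,j\rangle}$ *encodes* $p$. Each $p$ is encoded by arbitrarily large members of $S$.

*The presenter.* In stage $t$ it outputs a pause and, if $T(t)$ is a new datum, $a_0$ copies of it. Block $r$ is *active* in stage $t$ if $s_r\le t$ and $Y_r\subseteq\mathrm{content}(T[t+1])$. The *owner* of a datum is the least active block containing it, if there is one.

Suppose $x$ has an owner of colour $e$. If this block did not own $x$ in the previous stage, or if $M_e(T[t+1])\ne M_e(T[t])$, the presenter *rewrites* $x$. That is, it outputs copies of $x$ until their total number exceeds $t$ and encodes $M_e(T[t+1])$.

Let $F$ consist of all rearrangements of the texts $\Theta(T)$. A datum rewritten infinitely often has multiplicity $\infty$, and any other datum has some multiplicity $a_j$. So $F$ is an order-free $S$-type.

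If $T$ has finite content, only finitely many blocks become active, since $|Y_r|=2^r$. By Lemma 3 there are then only finitely many rewrites. Hence all multiplicities in texts of $F$ for finite languages are finite.

*The learner.* Suppose $M_e$ learns $\mathcal L$. The iterative learner has two phases and ignores pauses in both.

1. It counts the occurrences of every datum and conjectures the set of data seen. Let $n$ be the sum of its counts. As soon as some block $r$ of colour $e$ has $s_r\le n$ and consists of data already seen, it fixes the least such $r$ and enters phase 2.
2. It keeps only $r$ and the counts of the members of $Y_r$, and it continues these counts. It *drops* $x\in Y_r$, and stops counting it, once there is a $q<r$ such that $s_q$ is at most the count of $x$ and $x\in Y_q$. It conjectures the number encoded by the count of the least member not dropped, or 0 if that count encodes nothing.

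Members of the core of $r$ are never dropped, so this is well defined. The count of any member not dropped is exact, since it has been kept from the start of the text.

*Verification.* Let $T$ be a text for $L\in\mathcal L$, and run the learner on a rearrangement of $\Theta(T)$. If phase 1 never ends, then $L$ is finite, because an infinite $L$ contains a block of colour $e$. All multiplicities are then finite, so the memory converges and the conjecture is correct.

Otherwise the chosen block $r$ is contained in $L$, and thus becomes active on $T$. Let $p$ be the limit of $M_e$ on $T$, and let $x\in Y_r$.

*Case 1:* At some stage $x$ has an owner $q<r$. At the first such stage $t$ it is rewritten, so its multiplicity exceeds $t\ge s_q$. Hence the learner eventually drops $x$.

*Case 2:* Otherwise $r$ owns $x$ from the stage in which $r$ becomes active. Then $x$ is rewritten in that stage, and afterwards exactly at the mind changes of $M_e$. So its multiplicity is finite and encodes $p$.

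In both cases the count of $x$ changes only finitely often. The members that are never dropped fall under Case 2. Thus the memory converges and the final conjecture is $p$, a grammar for $L$. □

The next two theorems use a recursive colouring of pairs. Let $h(x,y)$ be the colour of the least block $r$ with $s_r\le y$ and $x\in Y_r$, and let $h(x,y)=0$ if there is none. Then

$$\text{if $x$ is in the core of block $r$ and $y\ge s_r$, then $h(x,y)$ is the colour of $r$.}\tag{1}$$

Colourings of this kind go back to the counterexamples to the effective Ramsey theorem [Spe71, Joc72].

For infinite languages, two multiplicities suffice. Taking $a=1$ below gives a mixture of one-one and fat text.

**Theorem 6.** *For every finite $a\ge1$ there is an effectively presentable, order-free $\{a,\infty\}$-type that is universal for infinite languages.*

*Proof.* Call $x<y<z$ a *triple for $c$* if $h(x,y)=0$ and $h(y,z)=c+1$. Every infinite r.e. set $L$ contains a triple for $c$ above any given bound. Indeed, every tail of $L$ contains blocks of all colours. So we can choose $x\in L$ in the core of a block of colour 0, then a sufficiently large $y\in L$ in the core of a block of colour $c+1$, and then a sufficiently large $z\in L$. Now apply (1).

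*The presenter.* In each stage it outputs a pause, $a$ copies of the input datum if that is new, and one copy of each datum *promoted* so far.

It selects triples $(x_j,y_j,z_j)$ for $j=0,1,\ldots$ in turn. For $j=\langle e,n\rangle$, it waits until it has read $T[n]$ and the data read contain a triple for $\langle e,M_e(T[n])\rangle$ lying above all earlier triples. It selects such a triple and promotes $y_j$ and $z_j$. It promotes $x_j$ if and when it finds an $n'\ge n$ with $M_e(T[n'])\ne M_e(T[n])$.

Let $F$ consist of all rearrangements of the outputs. Let $T$ be a text for an infinite language $L$, and let $R$ be the set of data ever promoted. These are exactly the data of multiplicity greater than $a$.

In increasing order, $R$ is a concatenation of *groups*, the $j$-th being $(x_j,y_j,z_j)$ or $(y_j,z_j)$. It can be parsed from the left: a group beginning with $u,v$ has three members if $h(u,v)=0$, and two otherwise. Say that a two-member group $(u,v)$ *reports $p$ for $e$* if $h(u,v)=\langle e,p\rangle+1$. By construction, some group of $R$ reports $p$ for $e$ if and only if $M_e$ converges to $p$ on $T$.

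*The learner.* For a class learnt by $M_e$, it keeps a bound $b$, initially 0. For each $x<b$ it counts, up to $a+1$, the occurrences of $x$ since $b$ first exceeded $x$. Let $R'$ be the set of data whose count has reached $a+1$. Then $R'\subseteq R$.

In every step the learner parses $R'$ by the rule above, disregarding an incomplete last group. If some group reports a value for $e$, it conjectures the first such value and keeps $b$. Otherwise it conjectures 0 and increases $b$.

*Verification.* Suppose $M_e$ learns $L$. If $b$ grew unboundedly, then $R'$ would eventually agree with $R$ up to the end of a group reporting for $e$. From then on $b$ would not increase, a contradiction. So $b$ converges, the counts converge, and $R'$ converges to $R\cap[0,b)$. The complete groups of this initial segment are groups of $R$. Since $b$ no longer increases, one of them reports a value for $e$, and this value is the limit of $M_e$ on $T$. □

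So far the multiplicities depend on the text given to the presenter. For infinite languages this can be avoided if all multiplicities are permitted.

**Theorem 7.** *There is an effectively presentable, order-free text-type, universal for infinite languages, in which any two texts for the same language are rearrangements of each other.*

*Proof.* Say that $L$ *meets* $c$ if $D_d\subseteq L$ for some $d\in W_c$. Admit exactly those texts for $L$ in which each $x\in L$ has multiplicity
$$1+|\{y\mid L\text{ meets }h(x,y)\}|.$$
A recursive presenter outputs a pause in each stage, outputs each new datum $x$ once, and outputs $x$ once more for each $y$ found to belong to this set.

We first describe an iterative *test for $c$*. It may be started at any point of an admitted text for an infinite language $L$, and it converges to the answer to whether $L$ meets $c$.

The test answers "no" and stores the incoming data until they contain a block $r$ of colour $c$ with $s_r$ at most the number of stored data. This happens, because the members of $L$ not yet seen form an infinite r.e. set. The test then keeps only $r$ and $Y_r$, and counts the occurrences of each member up to $s_r+2$. On datum $n$, it deletes all members lying in some $Y_q$ with $q<r$ and $s_q\le n$. It answers "yes" if the count of the least remaining member is $s_r+2$, and "no" otherwise.

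As $L$ is infinite, exactly the core remains in the limit. By (1), a member of the core has multiplicity $\infty$ if $L$ meets $c$, and at most $s_r+1$ otherwise. So the memory of the test converges and its final answer is correct.

Now let a total learner $M$ learn a class of infinite languages. For each $\sigma\in\mathrm{SEQ}$, both of the following statements have the form "$L$ meets $c$", with $c$ computable from $\sigma$:

1. $\sigma$ is in $L$;
2. $M(\sigma\tau)\ne M(\sigma)$ for some $\tau$ in $L$.

The iterative learner runs the two tests for each of finitely many $\sigma$. It conjectures $M(\sigma)$ for the first $\sigma$ whose current answers are "yes" and "no", respectively. If there is none, it conjectures 0 and starts the tests for the next $\sigma$ in a recursive enumeration of SEQ.

For $L$ in the class, some $\sigma$ satisfies statement 1 but not statement 2 [BB75]. Hence only finitely many tests are started, and the memory converges. The $\sigma$ finally selected satisfies statement 1 but not statement 2, so $M(\sigma)$ is the limit of $M$ on a text for $L$. □

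## 5 Universal Texts with Prescribed Order

If the order may be prescribed, any two multiplicities suffice. For $a=1$ and $b=2$, the presenter below keeps the order of first occurrences, inserts pauses and repeats each datum at most once.

**Theorem 8.** *For $1\le a<b\le\infty$ there is an effectively presentable universal $\{a,b\}$-type.*

*Proof.* Let $y_0,y_1,\ldots$ be the distinct data of the input $T$ in order of first occurrence. The four *keys* of round $m$ for $e$ are $y_{4\langle e,m\rangle},\ldots,y_{4\langle e,m\rangle+3}$, as far as they exist.

*The presenter.* To *fire* a key means to output $b-a$ consecutive copies of it if $b$ is finite. If $b=\infty$, it means to output the key once now and once at the start of every later stage.

In stage $t$ the presenter outputs a pause and, if $T(t)$ is a new datum, $a$ copies of it. It then sends at most one *message* for each $e\le t$, one after another. A message consists of firing one key, outputting as many pauses as the code number of $T[t+1]$, and firing another key.

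The messages for $e$ come in rounds $m=0,1,\ldots$, with up to two messages in each round.

- The *sleep message* uses the first and second keys. It is sent as soon as all earlier rounds are complete and all four keys have appeared.
- The *wake message* uses the third and fourth keys and completes the round. It is sent in the first later stage in which the conjecture of $M_e$ differs from its conjecture at the sleep message.

Each datum is fired at most once, so the set $F$ of outputs is an $\{a,b\}$-type.

*The learner.* For a class learnt by $M_e$, it begins round $m$ with the list of all distinct data presented so far. It appends new data to this list and conjectures its content.

Once the list contains all four keys, the next occurrence of the first key must begin the sleep message, because the initial copies of that key preceded the second key. The learner then counts pauses until the second key arrives, decodes the prefix $\sigma$ of $T$, and conjectures $M_e(\sigma)$.

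It now ignores everything except the third key. If that key arrives, it counts pauses until the fourth key arrives and decodes the new prefix of $T$. From this prefix it restores the list of all data presented so far, and it begins round $m+1$.

*Verification.* If $M_e$ learns the content of $T$, only finitely many messages are sent for $e$. If the last one is a sleep message, then $M_e$ makes no later mind change, and the learner remains in one state with a correct conjecture. Otherwise some round never obtains its four keys. Then the language is finite, and the learner converges to its complete list. □

## 6 Lower Bounds on the Multiplicities

From now on presenters need not be recursive. We use a variant of the class that separates fat text from full information in [JKMS16, Theorem 14]. For disjoint r.e. sets $L,B$ with $L$ infinite and $L\cup B\ne\mathbb N$, let
$$\mathcal C(L,B)=\{L\cup D\mid D\subseteq B\text{ finite}\}\cup\{\mathbb N\}.$$
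This is a class of infinite languages in **TxtGEx**. To learn it, fix $z\notin L\cup B$ and conjecture $\mathbb N$ once $z$ has appeared. Until then conjecture $L\cup D$, where $D$ consists of the data seen that have so far been enumerated into $B$. The role of $\mathbb N$ is to force learners to be defined on its texts.

The next lemma shows that a universal text-type must hold arbitrarily many data in reserve.

**Lemma 9.** *Let $F$ be universal for infinite languages and contain all outputs of a presenter $\Theta$. For all $\sigma\in\mathrm{SEQ}$ and $K\in\mathbb N$ there are $\sigma'\supseteq\sigma$ and $K$ distinct members of $\mathrm{content}(\sigma')$, each of which has finite multiplicity in $\Theta(\sigma'\#^\infty)$ and a larger multiplicity in some other output of $\Theta$.*

*Proof.* We construct sequences $\sigma=\sigma_0\subseteq\sigma_1\subseteq\cdots$, infinite recursive sets $\mathbb N=L_0\supseteq L_1\supseteq\cdots$ with $\sigma_j$ in $L_j$, and for $j\ge1$ symbols $y_j\in\mathrm{content}(\sigma_j)\cup\{\#\}$, such that
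$$y_j\in\mathrm{Out}(\sigma_j,L_{j-1})\setminus\mathrm{Out}(\sigma_j,L_j).\tag{2}$$

Given $\sigma_{j-1}$ and $L_{j-1}$, let $R=L_{j-1}\setminus\mathrm{content}(\sigma_{j-1})$. Take an inseparable pair $(A,B)$ of subsets of $R$ and put $L=\mathrm{content}(\sigma_{j-1})\cup A$. Let $N$ learn $\mathcal C(L,B)$ iteratively from $F$. Let $\sigma_j\supseteq\sigma_{j-1}$ be locking for $L$, with state $s$.

Suppose that every symbol of $\mathrm{content}(\sigma_j)\cup\{\#\}$ in $\mathrm{Out}(\sigma_j,L_{j-1})$ is also in $\mathrm{Out}(\sigma_j,L)$. Then $s$ ignores every symbol of $L\cup\{\#\}$ in $\mathrm{Out}(\sigma_j,L_{j-1})$.

For $x\in R\setminus A$, the learner therefore meets the first occurrence of $x$ in $\Theta(\sigma_jx\#^\infty)$ in state $s$. The finite input producing this occurrence extends to a text for $\mathbb N$, so $N(s,x)$ is defined. For $x\in A\setminus\mathrm{content}(\sigma_j)$ we have $N(s,x)=s$. Thus
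$$\{x\in R\setminus\mathrm{content}(\sigma_j)\mid N(s,x)=s\}$$
is recursive and contains almost all of $A$. It must contain some $x\in B$. For a text $T$ for $L$, the learner then converges to $s$ on $\Theta(\sigma_jxT)$. So it fails to learn $L\cup\{x\}$, a contradiction.

Hence some $y_j\in\mathrm{content}(\sigma_j)\cup\{\#\}$ lies in $\mathrm{Out}(\sigma_j,L_{j-1})\setminus\mathrm{Out}(\sigma_j,L)$. Let $L_j$ be the union of $\mathrm{content}(\sigma_j)$ and an infinite recursive subset of $A$. This gives (2).

For $i<j$ we have $y_j\in\mathrm{Out}(\sigma_i,L_i)$, so $y_j\ne y_i$. Thus at least $K$ of $y_1,\ldots,y_{K+1}$ are data. Put $\sigma'=\sigma_{K+1}$. By (2), such a datum $y_j$ does not occur after $\Theta(\sigma_j)$ in $\Theta(\sigma'\#^\infty)$, but it does for some other text extending $\sigma_j$. □

**Theorem 10.** *If $|S|=1$, no presentable $S$-type is universal for infinite languages.*

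*Proof.* Lemma 9 with $K=1$ yields two different positive multiplicities. □

Next we show that order-free text-types need infinite multiplicities. Finitely many surplus copies can be moved to a time at which the learner is not listening.

**Theorem 11.** *If $\infty\notin S$, no presentable order-free $S$-type is universal for infinite languages.*

*Proof.* Let $F$ be an order-free $S$-type with presenter $\Theta$. Let $(A,B)$ be inseparable, and suppose that $N$ learns $\mathcal C(A,B)$ iteratively from $F$. For a finite sequence $\alpha$ dominated by some $\Theta(\sigma)$, put
$$I(\alpha)=\{x\in\mathbb N\setminus\mathrm{content}(\alpha)\mid N^*(\alpha)\text{ ignores }x\}.$$
This set is recursive, because for $x\notin\mathrm{content}(\alpha)$ the sequence $\alpha x$ extends to a text for $\mathbb N$ in $F$.

Take a text $T_0$ for $A$ and a prefix $\sigma_0$ such that $N$ makes no mind change on $\Theta(T_0)$ after $\alpha=\Theta(\sigma_0)$. Let $Y=\mathrm{content}(\alpha)$ and $B'=B\cap I(\alpha)$. Then $A\setminus Y\subseteq I(\alpha)$. The pair $(A,B')$ is inseparable, since a recursive set $C$ separating it would give the set $C\cap(I(\alpha)\cup Y)$ separating $(A,B)$.

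There is a $\sigma_1\supseteq\sigma_0$ in $A\cup B'$ with $\mathrm{Out}(\sigma_1,A\cup B')\cap Y=\emptyset$. Otherwise repeated extension would give some member of the finite set $Y$ infinite multiplicity. Let $\beta$ list the occurrences of members of $Y$ in $\Theta(\sigma_1)$ after $\alpha$.

Let $L=A\cup\mathrm{content}(\sigma_1)$, and let $T_1\supseteq\sigma_1$ be a text for $L$. Then $\Theta(T_1)$ has a rearrangement $\alpha\beta V$ in which $V$ contains no member of $Y$. Choose a prefix $\gamma$ of $V$ after which $N$ makes no mind change on this text. The state $N^*(\alpha\beta\gamma)$ is a grammar for $L$, and $I(\alpha\beta\gamma)$ is a recursive superset of $L\setminus\mathrm{content}(\alpha\beta\gamma)$. So it contains some $x\in B'\setminus L$.

Choose $n\ge|\sigma_1|$ such that $\Theta(T_1[n])$ dominates $\alpha\beta\gamma$, and let $T_2\supseteq T_1[n]$ be a text for $L\cup\{x\}$. Then $\Theta(T_2)$ dominates $\alpha\beta\gamma$, with equal multiplicities on $Y$. Let $\delta$ list its finitely many surplus copies of members of $\mathrm{content}(\gamma)$. Then $\Theta(T_2)$ has a rearrangement
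$$\alpha\,\delta\,\beta\,\gamma\,V',$$
where $V'$ has no pauses and consists of members of $(L\cup\{x\})\setminus\mathrm{content}(\alpha\beta\gamma)$.

The state $N^*(\alpha)$ ignores all of $\delta$, and $N^*(\alpha\beta\gamma)$ ignores all of $V'$. So $N$ converges to a grammar for $L$ on a text for $L\cup\{x\}$ in $F$, a contradiction. □

Finite languages impose a further requirement. If there are only finitely many multiplicities, the presenter can hold a new datum in reserve only by using up part of its earlier reserve.

**Theorem 12.** *If $S$ has finitely many members, no presentable order-free $S$-type is universal.*

*Proof.* Suppose $F$ is a universal order-free $S$-type with presenter $\Theta$. Let $m$ bound the finite members of $S$. Write $\nu_\sigma(x)$ for the multiplicity of $x$ in $\Theta(\sigma\#^\infty)$, and let $R_\sigma=\{x\mid\nu_\sigma(x)=\infty\}$.

We may assume that each datum $x$ occurs in $\Theta(\sigma)$ either exactly $\nu_\sigma(x)$ times or more than $m$ times. To arrange this, feed the original presenter sufficiently many pauses after each input symbol. This gives another presenter with outputs in $F$. Since a datum output more than $m$ times must get multiplicity $\infty$, it follows that $\sigma\subseteq\tau$ implies $\nu_\sigma\le\nu_\tau$ pointwise.

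Let $N$ learn from $F$ the class consisting of $\mathbb N\setminus\{0\}$ and all finite sets containing 0. Take a text $T$ for $\mathbb N\setminus\{0\}$ and a prefix $\sigma_0$ such that $N$ makes no mind change on $\Theta(T)$ after $\alpha=\Theta(\sigma_0)$. Let $\sigma_1$ be $\sigma_0$ followed by the datum 0, and put $Y=\mathrm{content}(\sigma_1)$. The state $N^*(\alpha)$ ignores every datum outside $Y$.

For $\sigma\supseteq\sigma_1$, define the *view* of $\sigma$ to be $R_\sigma$ together with the restriction of $\nu_\sigma$ to $Y$. We claim that the view determines $\mathrm{content}(\sigma)$. Indeed, $\Theta(\sigma\#^\infty)$ has a rearrangement $\alpha\delta V$, where $\delta$ lists all copies of data outside $Y\cup R_\sigma$ and $V$ depends only on the view. The learner ignores $\delta$, and its limit is a grammar for $\mathrm{content}(\sigma)$.

Now put
$$u(\sigma)=|\mathrm{content}(\sigma)\setminus(Y\cup R_\sigma)|+\sum_{y\in Y}|\{a\in S\mid a>\nu_\sigma(y)\}|.$$
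We show that $u(\sigma x)\le u(\sigma)$ for $\sigma\supseteq\sigma_1$. By monotonicity, the only possible increase is a contribution of 1 from a new datum $x\notin R_{\sigma x}$. In that case the content changes, so the view changes. Either a multiplicity on $Y$ rises to a larger member of $S$, or an earlier datum outside $Y$ enters $R_{\sigma x}$. Each of these lowers $u$ by at least 1.

So for every $\sigma\supseteq\sigma_1$, at most $u(\sigma_1)+|Y|$ members of $\mathrm{content}(\sigma)$ have finite multiplicity in $\Theta(\sigma\#^\infty)$. This contradicts Lemma 9. □

Together, these results give the characterisation shown in Figure 1.

**Corollary 13.** *Let $S\subseteq\{1,2,\ldots\}\cup\{\infty\}$ be nonempty and decidable. There is a presentable $S$-type which is*

*(a) universal if and only if $|S|\ge2$;*

*(b) order-free and universal for infinite languages if and only if $|S|\ge2$ and $\infty\in S$;*

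*(c) order-free and universal if and only if $S$ is infinite and $\infty\in S$.*

*Whenever such a text-type exists, an effectively presentable one exists.*

*Proof.* Part (a) follows from Theorems 8 and 10, part (b) from Theorems 6, 10 and 11, and part (c) from Theorems 5, 11 and 12. □

## 7 Marked Texts

In a *marked text* every symbol, pauses included, carries a mark, and the learner receives pairs $(x,b)$. Content and multiplicities refer to the underlying text. A presenter now reads an unmarked text and outputs a marked one. Lemma 4 carries over, with marked symbols in $\mathrm{Out}(\sigma,L)$.

Infinitely many marks trivially give universality, since a mark can code the whole history. On fat texts two marks suffice: interleave the output of the presenter of Theorem 8, marked 1, with a fat text, marked 0. We show that on one-one texts no finite number of marks suffices.

A nonrecursive presenter can use a mark to separate any one inseparable pair. We therefore need several pairs, chosen one after another by means of effective inseparability [Rog67]. We use this notion in the following form. A pair $(A,B)$ of disjoint r.e. subsets of $R$ is *effectively inseparable in $R$* if there is a recursive $f:\mathbb N\to R$ such that, for all $e$,
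$$\varphi_e(f(e))=0\ \Rightarrow\ f(e)\in A,\qquad\varphi_e(f(e))=1\ \Rightarrow\ f(e)\in B.$$
Such a pair is inseparable, as one sees by letting $\varphi_e$ be the characteristic function of a supposed separating set. Every infinite recursive $R$ has such a pair: take a one-one recursive enumeration $f$ of $R$, and put into $A$ and $B$ exactly the elements required.

**Lemma 14.** *Let $(A,B)$ be effectively inseparable in $R$. Let $U,V$ be r.e. sets with $U\cap A=V\cap B=\emptyset$. Then there is a set $B'$ disjoint from $U\cup V$ such that $(A,B')$ is effectively inseparable in $R$.*

*Proof.* Let $f$ be the function for $(A,B)$. Choose a recursive $g$ such that $\varphi_{g(e)}(x)$ is computed as follows. If $\varphi_e(x)=0$, output 0. If $\varphi_e(x)=1$, search for $x$ in $U$ and in $V\cup A$; output 0 if it is found first in $U$, and 1 if it is found first in $V\cup A$. In all other cases diverge.

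Put $f'=f\circ g$ and $B'=\{f'(e)\mid\varphi_e(f'(e))=1\}$. Both implications hold for $f'$ and $(A,B')$. Suppose $x=f'(e)$ and $\varphi_e(x)=1$. If the search ended, then $x$ would lie in $U\cap A$ or in $(V\cup A)\cap B$, and both sets are empty. So $B'$ is disjoint from $U\cup V\cup A$. □

**Theorem 15.** *Let $\Theta$ be any presenter that outputs one-one texts marked from a finite set. Then no text-type containing all outputs of $\Theta$ is universal for infinite languages.*

*Proof.* Suppose otherwise. By feeding $\Theta$ extra pauses, we may assume that $\Theta(\sigma)$ always contains all data of $\sigma$. These data then never occur after $\Theta(\sigma)$.

Let $R$ be an infinite recursive set disjoint from $\mathrm{content}(\sigma)$. Write $P(\sigma,R)$ and $Q(\sigma,R)$ for the sets of marks carried by pauses and by data, respectively, in $\mathrm{Out}(\sigma,\mathrm{content}(\sigma)\cup R)$. Fix $\sigma$ and $R$ minimising the sum of their sizes, and call the two sets $P$ and $Q$. By minimality,
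$$P(\tau,R')=P\quad\text{and}\quad Q(\tau,R')=Q\tag{3}$$
whenever $\tau\supseteq\sigma$ is in $\mathrm{content}(\sigma)\cup R$ and $R'\subseteq R\setminus\mathrm{content}(\tau)$ is infinite and recursive.

Let $(A,B_0)$ be effectively inseparable in $R$, and put $L=\mathrm{content}(\sigma)\cup A$. For $\rho\supseteq\sigma$ in $L$ and $x\in R\setminus A$, let $b(\rho,x)\in Q$ be the mark of $x$ in $\Theta(\rho x)$.

*One learner.* Let $B\subseteq R$ be such that $(A,B)$ is inseparable, and let $N$ learn $\mathcal C(L,B)$ iteratively from the outputs of $\Theta$. Let $\tau\supseteq\sigma$ be locking for $L$, with state $s$. Applying (3) to an infinite recursive subset of $A\setminus\mathrm{content}(\tau)$ shows that $s$ ignores all pauses with marks in $P$. Consider the r.e. set
$$J=\{x\in R\mid N(s,(x,b))\text{ is defined and differs from }s\text{ for some }b\in Q\}.$$

The set $J\cap A$ is finite. Otherwise there would be one mark $b\in Q$ and an infinite recursive $R'\subseteq A\setminus\mathrm{content}(\tau)$ such that $(x,b)$ changes the state $s$ for every $x\in R'$. As $\tau$ is locking, this gives $b\notin Q(\tau,R')$, contrary to (3). Extend $\tau$ in $L$ so that it contains $J\cap A$.

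For every $\rho\supseteq\tau$ in $L$ the following now hold.

(i) For $x\in R\setminus A$, the value $N(s,(x,b(\rho,x)))$ is defined.

(ii) For $x\in B$, this value differs from $s$.

For (i), only pauses with marks in $P$ occur between $\Theta(\rho)$ and $x$ in $\Theta(\rho x)$. So $x$ is met in state $s$, and $\rho x$ extends to a text for $\mathbb N$.

For (ii), suppose that $s$ ignores $(x,b(\rho,x))$, and continue $\rho x$ with a text for $L$. All later pauses have marks in $P$. All later data lie in $A\setminus J$ and have marks in $Q$. The learner is defined throughout this text for $L\cup\{x\}$, so it stays in $s$. But $s$ is a grammar for $L$, a contradiction.

*Several learners.* Let $k=|Q|$. For $j=1,\ldots,k$ we apply the preceding argument to $B_{j-1}$, obtaining $N_j,s_j,J_j$ and $\tau_j\supseteq\tau_{j-1}$, where $\tau_0=\sigma$. We then choose $B_j$. Put
$$Q_j(x)=\{b\in Q\mid N_i(s_i,(x,b))=s_i\text{ for all }1\le i\le j\}.$$
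For fixed $j$ these sets are r.e. uniformly in $x$. We maintain that $(A,B_j)$ is effectively inseparable in $R$ and that
$$x\in B_j\ \Rightarrow\ x\notin J_1\cup\cdots\cup J_j\ \text{ and }\ |Q_j(x)|\le k-j.\tag{4}$$
This holds for $j=0$. By (i) and (4),
$$b(\rho,x)\in Q_j(x)\quad\text{for all $x\in B_j$ and all $\rho\supseteq\tau_j$ in $L$.}\tag{5}$$

Suppose $B_j$ has been chosen and $j<k$. For $x\in B_j$, (5) and (ii) give $b(\tau_{j+1},x)\in Q_j(x)\setminus Q_{j+1}(x)$. So the r.e. set
$$V=\{x\mid |Q_{j+1}(x)|\ge k-j\}$$
is disjoint from $B_j$. The set $U=(J_1\cup\cdots\cup J_{j+1})\setminus A$ is r.e., since each $J_i\cap A$ is finite. Lemma 14 now provides a set $B_{j+1}$ satisfying (4).

Finally, $B_k$ is nonempty. For $x\in B_k$, (4) gives $Q_k(x)=\emptyset$, which contradicts (5). □

In particular, consider any rule that marks each position $n$ of an arbitrary text $T$ with one of finitely many marks, determined by $T[n+1]$. The marking of maxima in [JKMS16] is an example. A presenter can replace repetitions by pauses and then apply the rule. Hence no such rule gives a universal text-type.

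## 8 Conclusion

We have shown that a single text-type, which is of no help to full-information learners, makes iterative learning as powerful as explanatory learning. Fat and one-one texts fail for the same reason: they leave the presenter no choice about whether a datum will occur again. Corollary 13 determines how much choice is needed, and Theorem 15 shows that finitely many marks on one-one texts cannot supply it.

Our lower bounds concern presentable text-types, and we do not know whether they extend to all sets of texts $F$ with $\mathbf{Txt}^F\mathbf{GEx}=\mathbf{TxtGEx}$. Our learners also make heavy use of padding. It remains to determine which update constraints and hypothesis spaces are compatible with universality, particularly on order-free texts.
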